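# One-Switch Discount Functions with Indivisible Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferences over sequences of dated outcomes have the one-switch property if a growing common delay reverses the ranking of two sequences at most once. With discounted utility and divisible outcomes, the discount function must then be a sum of two exponentials or linear times exponential (Bell [3], Anchugina [2]). We ask whether this remains true when time is discrete and each outcome consists of $0,1,\dots,m$ units of equal utility. The answer involves the long-run discount factor $\delta$ and the geometric rate $\lambda$ at which departures from exponential discounting die out. We prove that if $\delta\lambda>1/(m+1)$, then even the weak one-switch property forces the discount function to satisfy a linear recurrence. It forces one of the two classical forms if, in addition, $m\ge 24$, or $\delta\lambda>(m+1)^{-1/3}$, or no two distinct sequences are indifferent at every delay. The last condition holds for all but countably many $\delta$. For every $m$, the constant $1/(m+1)$ cannot be lowered.

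&nbsp;

Bell [3] proposed that postponing two sequences of dated outcomes by a common, growing delay should reverse their ranking at most once. Anchugina [2] completed his list of the discount functions with this one-switch property. They are the sums of two exponentials and the linear times exponential functions, and we call them *classical*. She also separated a weak version of the property from the strong one, and showed that the two agree when outcomes can be mixed.

The necessity proof in [2] adjusts the sizes of three outcomes until two sequences are indifferent at two delays. The range of the utility function does not matter for this, provided it is an interval [2, Lemma 3]. The general theory of single-crossing differences of Kartik, Lee and Rappoport [11] likewise assumes a convex environment. Many outcomes, such as a holiday or a medical treatment, cannot be adjusted in this way. They occur on a given date or they do not. Does the one-switch property still determine the form of the discount function? We know of no earlier study of this question.

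We find a sharp threshold. Let time be discrete, let at most $m$ equal units be received at each date, and put
$$\delta=\limsup_{t\to\infty}D(t)^{1/t},\qquad \lambda=\limsup_{t\to\infty}|D(t+1)-\delta D(t)|^{1/t}.\tag{1}$$
Below $\delta\lambda=1/(m+1)$, and arbitrarily close to it, there are infinite-dimensional families of one-switch discount functions. Above it, every weak one-switch discount function satisfies a linear recurrence. For $m\ge24$ it is classical. For smaller $m$, including the case of a single prize, it is classical except possibly at countably many algebraic values of $\delta$. No smoothness, convexity or monotone impatience is assumed.

The idea that many small weights can substitute for divisibility appears in Mackenzie's work on beliefs with atoms [13]. Here two present values have to be controlled at once. Their attainable pairs form a planar self-affine set of the kind studied by Shmerkin and Solomyak [14]. Above the threshold this set is connected, and crossings of its arcs replace the adjustment of outcomes.

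Section 1 fixes the setting. Section 2 constructs non-classical one-switch discount functions and derives some first restrictions. Section 3 studies the self-affine set. Section 4 proves the representation theorem, and Section 5 discusses what remains open.

## 1. Preliminaries

Time is $\mathbb N_0=\{0,1,2,\dots\}$, and the set of outcomes is $X=\{0,1,\dots,m\}$ with $m\ge1$. A *sequence of dated outcomes* is an element $\mathbf x$ of $X^{\mathbb N_0}$ with finitely many non-zero terms. Its utility is $\sum_tD(t)x_t$. The *discount function* $D\colon\mathbb N_0\to(0,1]$ is strictly decreasing, with $D(0)=1$ and $D(t)\to0$. Every discounted utility model with at least two utility levels contains the case $m=1$.

Let $\mathcal F$ be the set of power series $f(z)=\sum f_tz^t$ with integer coefficients in $[-m,m]$. It is compact under coefficientwise convergence. Let $\mathcal P$ be the set of polynomials in $\mathcal F$. These are exactly the differences of two sequences of dated outcomes. If the difference is $p$, then the utility difference after a common delay $\sigma\in\mathbb N_0$ is
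$$\Delta_p(\sigma)=\sum_tp_tD(t+\sigma).$$

**Definition 1** (cf. [2, 3]). The function $D$ has the *one-switch property* if, for each $p\in\mathcal P$, either the sign of $\Delta_p$ is constant, or there is a real $\sigma^*\ge0$ such that $\Delta_p$ has one strict sign before $\sigma^*$ and the opposite strict sign after it. It has the *weak one-switch property* if no $\Delta_p$ takes strictly alternating signs at three delays $\sigma_1<\sigma_2<\sigma_3$.

**Definition 2.** A *permanent tie* is a non-zero $p\in\mathcal P$ with $\Delta_p(\sigma)=0$ for all $\sigma$.

For a sequence $W$, write $\operatorname{gr}W=\limsup|W(t)|^{1/t}$ and $(SW)(t)=W(t+1)$. If the radius of convergence of a power series $F$ exceeds $\operatorname{gr}W$, then $F(S)W$ is defined and $\operatorname{gr}F(S)W\le\operatorname{gr}W$. Products of such series act by composition. In this notation $\Delta_p=p(S)D$, and (1) reads
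$$\delta=\operatorname{gr}D,\qquad\lambda=\operatorname{gr}(S-\delta)D.$$
We call $\delta$ and $\lambda$ the *rates* of $D$. They satisfy $\lambda\le\delta\le1$. If $\delta<1$, then $\Delta_f=f(S)D$ is defined for every series $f$ with bounded coefficients, and $\Delta_f(\sigma)$ is continuous in $f\in\mathcal F$.

A discount function is *classical* if
$$D(t)=a\delta^t+(1-a)\lambda^t\quad(0<\lambda<\delta<1)\qquad\text{or}\qquad D(t)=(1+ct)\delta^t.$$
Unless it is a single exponential, its rates are $\delta,\lambda$ in the first case and $\delta,\delta$ in the second. Put $q(z)=(z-\delta)(z-\lambda)$. A discount function with rates in $(0,1)$ is classical exactly when $q(S)D=0$.

An *exponential polynomial* is a finite sum $\sum P_i(t)\mu_i^t$, where the $P_i$ are polynomials and the bases $\mu_i\in\mathbb C$ are distinct and non-zero. Equivalently, it is a sequence annihilated by $Q(S)$ for some polynomial $Q$ with $Q(0)\ne0$. If it vanishes for all large $t$, it vanishes identically.

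Finally, for $0<\lambda\le\delta<1$ and a real power series $f$ converging in the unit disc, let
$$\pi(f)=\big(f(\delta),\,f[\delta,\lambda]\big)\in\mathbb R^2 .$$
Square brackets denote divided differences, so that $f[\delta,\delta]=f'(\delta)$. Thus $\pi(f)=0$ if and only if $q$ divides $f$. We have
$$\pi(zf)=M\pi(f),\qquad\text{where } M(y_1,y_2)=(\delta y_1,\;y_1+\lambda y_2).$$
The map $M$ has determinant $\delta\lambda$, is a contraction in a suitable norm, and sends $(0,s)$ to $(0,\lambda s)$.

## 2. The one-switch property

### 2.1 One-switch discount functions

Indivisibility removes comparisons, so it can only enlarge the class of one-switch discount functions. Part (a) below is the discrete form of [2, Proposition 5].

**Proposition 3.** *(a) Every classical discount function has the one-switch property.*

*(b) Let $1/(m+1)<\delta<1$ and $0<a<1$, and let $\nu$ be any probability measure on $(0,1/(m+1)]$. Then*
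$$D(t)=a\delta^t+(1-a)\int z^t\,d\nu(z)$$
*has the one-switch property and has no permanent tie.*

*Proof.* (a) The sequence $(S-\delta)\Delta_p$ is a multiple of $\lambda^\sigma$, with $\lambda=\delta$ in the linear times exponential case. Hence $\delta^{-\sigma}\Delta_p(\sigma)$ is constant or strictly monotone.

(b) On $(0,1/(m+1)]$ we have $m(z+\dots+z^n)<1$. A non-zero $p\in\mathcal P$ therefore has, throughout this interval, the sign of its first non-zero coefficient. It follows that
$$\delta^{-\sigma}\Delta_p(\sigma)=ap(\delta)+(1-a)\int p(z)(z/\delta)^\sigma\,d\nu(z)$$
is strictly monotone in $\sigma$. ∎

Taking $\nu$ uniform gives
$$D(t)=a\delta^t+\frac{1-a}{(t+1)(m+1)^t}.\tag{2}$$
This is not an exponential polynomial, since its generating function is not rational. The product of its rates is $\delta/(m+1)$, which tends to $1/(m+1)$ as $\delta\to1$.

Further examples come from perturbing a classical function.

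**Proposition 4.** *Let $D_0$ be classical and not a single exponential, with rates $\delta,\lambda$. Suppose that $\pi(f)\neq0$ for all non-zero $f\in\mathcal F$. Then for each $\mu\in(0,\lambda)$ there is $\varepsilon>0$ such that every discount function $D$ with $|D(t)-D_0(t)|\le\varepsilon\mu^t$ for all $t$ has the one-switch property.*

*Proof.* Since $\Delta_{zp}=S\Delta_p$, it suffices to consider $p\in\mathcal P$ with $p(0)\ne0$. We have $(S-\delta)D_0(t)=b\lambda^t$ with $b\neq0$, so
$$p(S)D_0(\sigma)=p(\delta)D_0(\sigma)+p[\delta,\lambda]\,b\lambda^\sigma=\delta^\sigma\Big(\alpha+\beta\sum_{j<\sigma}(\lambda/\delta)^j\Big).$$
Here $(\alpha,\beta)$ is an invertible linear function of $\pi(p)$, because $D_0$ and $\lambda^t$ are linearly independent. By compactness of $\{f\in\mathcal F:f(0)\ne0\}$, the sum $|\alpha|+|\beta|$ is bounded away from zero, uniformly in $p$.

Let $\Psi(\sigma)=\delta^{-\sigma}\Delta_p(\sigma)$. For a constant $K$ independent of $p$ and $\varepsilon$,
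$$|\Psi(0)-\alpha|\le K\varepsilon,\qquad|\Psi(\sigma+1)-\Psi(\sigma)-\beta(\lambda/\delta)^\sigma|\le K\varepsilon(\mu/\delta)^\sigma .$$
The inequality $|\beta|\lambda^\sigma>K\varepsilon\mu^\sigma$ holds exactly for $\sigma\ge\sigma_0$, for some $\sigma_0\le\infty$. On that range $\Psi$ is strictly monotone.

If $\sigma_0>0$, then $|\beta|\le K\varepsilon$, and $|\Psi(\sigma)-\alpha|\le K\varepsilon+2K\varepsilon/(1-\mu/\delta)$ for $\sigma\le\sigma_0$. For small $\varepsilon$, the sequence $\Psi$ thus keeps the strict sign of $\alpha$ up to and including $\sigma_0$. In either case Definition 1 is satisfied. ∎

### 2.2 The weak one-switch property and long-run impatience

The rates are only upper limits, so we cannot use asymptotic expansions of $D$. The following lemma, in the spirit of Pringsheim's theorem, takes their place.

**Lemma 5.** *Let $W\ge0$ have $\operatorname{gr}W=r\in(0,\infty)$. Let $F$ be a real power series with radius of convergence greater than $r$, and suppose that $F(r)>0$. Then $F(S)W(\sigma)>0$ for infinitely many $\sigma$.*

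*Proof.* Put $W(t)=0$ for $t<0$, and define $V=F(S)W$ on $\mathbb Z$. Choose $\kappa>1$ so close to $1$ that
$$c=F(r)-\sum_j|F_j|r^j(\kappa^j-1)>0 .$$
The weights $\omega_N(t)=r^{-t}\kappa^{-|t-N|}$ satisfy $|\omega_N(t-j)-r^j\omega_N(t)|\le r^j(\kappa^j-1)\omega_N(t)$. Therefore, with all sums absolutely convergent,
$$\sum_{\sigma\in\mathbb Z}\omega_N(\sigma)V(\sigma)=\sum_tW(t)\sum_jF_j\,\omega_N(t-j)\ge c\sum_t\omega_N(t)W(t)\ge c\,r^{-N}W(N).$$
Suppose that $V(\sigma)\le0$ for all $\sigma\ge\sigma_0$. For $N\ge\sigma_0$ the left side is then at most $\kappa^{\sigma_0-N}\sum_{\sigma<\sigma_0}\omega_{\sigma_0}(\sigma)|V(\sigma)|$. This gives $\operatorname{gr}W\le r/\kappa$, a contradiction. ∎

In particular, if $\delta>0$, then every permanent tie $p$ satisfies $p(\delta)=0$. So permanent ties can occur for only countably many values of $\delta$. When $m=1$, they cannot occur for any rational $\delta\in(0,1)$.

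**Proposition 6.** *If $D$ has the weak one-switch property, then $\delta<1$.*

*Proof.* Suppose that $\delta=1$. Choose $n$ with $D(n)<1/2$, and let $p=1-z^n-z^{n+1}$. Then $\Delta_p(0)>0$. As $p(1)<0$, Lemma 5 gives $\sigma_2>0$ with $\Delta_p(\sigma_2)<0$.

For large $k$, replacing $p$ by $\hat p=p+z^k+z^{k+1}$ preserves both signs. As $\hat p(1)>0$, Lemma 5 gives $\sigma_3>\sigma_2$ with $\Delta_{\hat p}(\sigma_3)>0$. This is a double switch. ∎

Thus a hyperbolic discounter already switches twice in some comparison of three copies of a prize with two.

We next record the standard properties of the greedy expansion of $1$. The part of a series $g$ of degree less than $n$ is written $g_{<n}$.

**Lemma 7.** *For $1/(m+1)<\rho<1$ there is $g_\rho=1-\sum_{n\ge1}d_nz^n\in\mathcal F$, with all $d_n\ge0$, such that:*

- *$d_n<m$ for infinitely many $n$;*
- *$0\le\rho^{-n}(g_\rho)_{<n}(\rho)\le1/\rho$ for all $n\ge1$;*
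- *the only zero of $g_\rho$ in $|z|\le\rho$ is a simple zero at $\rho$.*

*Proof.* Put $r_0=1$, $d_n=\lfloor r_{n-1}/\rho\rfloor$ and $r_n=r_{n-1}/\rho-d_n$. Then $0\le r_n\le1$, $0\le d_n\le m$ and $\rho^{-n}(g_\rho)_{<n}(\rho)=r_{n-1}/\rho$. In particular $g_\rho(\rho)=0$.

If $d_j=m$ for all $j>n$, then $r_n=m\rho/(1-\rho)>1$, which is impossible. Since $d_1\ge1$, the real part of $\sum d_nz^n$ is less than $1$ when $|z|\le\rho$ and $z\ne\rho$. Finally, $g_\rho'<0$ on $(0,1)$. ∎

Call $f\in\mathcal F$ *stable* if $\pi(f)=0$ and, for every $n$, the set
$$\{\pi(h):h\in\mathcal F,\ h_{<n}=f_{<n}\}$$
contains $(0,s)$ for all sufficiently small $|s|$. Stable series play the role of the pairs of sequences in [2] that are indifferent at two delays.

**Lemma 8.** *Let $D$ have the weak one-switch property, and let $\delta\lambda>1/(m+1)$.*

*(a) There are $\tau\in\{-1,1\}$ and a countable set $Z$ such that $\tau s\,\Delta_f\ge0$ whenever $f\in\mathcal F$, $\pi(f)=(0,s)$ and $s\notin Z$.*

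*(b) If $f$ is stable, then $\Delta_f=0$.*

*Proof.* Call $f\in\mathcal F$ *regular* if its coefficients are neither eventually all $m$ nor eventually all $-m$. Only countably many series are not regular. Let $Z$ be the set of their values $f[\delta,\lambda]$.

We first show that $\Delta_f$ cannot take both signs if $f$ is regular and $f(\delta)=0$. Otherwise, after replacing $f$ by $-f$ if necessary, $\Delta_f(\sigma_1)>0>\Delta_f(\sigma_2)$ for some $\sigma_1<\sigma_2$. Take a large $n$ with $f_n<m$. A sufficiently long truncation $p$ of $f+z^n$ lies in $\mathcal P$, gives the same two signs, and has $p(\delta)>0$. Lemma 5 now produces a double switch.

Write $f^*=f/(z-\delta)$ when $f(\delta)=0$, and let $g=g_\delta$. This series is regular, so $W=\tau_0\Delta_g\ge0$ for some sign $\tau_0$. By Lemma 7, the radius of convergence of $1/g^*$ exceeds $\delta$. Since $\Delta_g=g^*(S)(S-\delta)D$, it follows that $\operatorname{gr}W=\lambda$.

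Let $\tau$ be the sign of $\tau_0g^*(\lambda)$. If $f$ is as in (a), then
$$\Delta_f=F(S)W,\qquad F=\tau_0f^*/g^*,$$
and $F(\lambda)$ has the sign of $\tau s$. When $s\neq 0$, Lemma 5 shows that $\Delta_f$ takes this sign somewhere. It cannot also take the opposite sign, which proves (a).

By (a), a stable $f$ is a limit of series $h$ with $\Delta_h\ge0$, and also of series $h$ with $\Delta_h\le0$. This proves (b). ∎

## 3. The set of attainable present values

To use Lemma 8 we need stable series. This section involves only a pair of numbers $0<\lambda\le\delta<1$ with $\delta\lambda>1/(m+1)$. Both numbers then exceed $1/(m+1)$. Put $\mathbf e=\pi(1)$ and
$$A=\Big\{\pi\Big(\sum x_tz^t\Big):x_t\in X\Big\}=\bigcup_{k=0}^m(k\mathbf e+MA),\qquad C=A-A=\pi(\mathcal F).$$

### 3.1 Connectedness

The first lemma applies the familiar area argument (cf. [14, Lemma 2.2]) to schedules with regular idle periods.

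**Lemma 9.** *For every $G\ge1$ there is $f\in\mathcal F$, with $f(0)\ne0$ and $\pi(f)=0$, whose coefficients contain infinitely many runs of $G$ zeros.*

*Proof.* Choose $L$ with $(m+1)^L(\delta\lambda)^{L+G}>1$. Let $A'\subset A$ come from the series in which blocks of $L$ free coefficients alternate with blocks of $G$ zeros. Then $A'$ is the union of $(m+1)^L$ translates of $M^{L+G}A'$, one for each initial block.

Suppose these compact translates are pairwise disjoint. Let $O$ be the open $\eta$-neighbourhood of $A'$ in a norm for which $M$ is a contraction. For small $\eta$, the corresponding translates of $M^{L+G}O$ are disjoint subsets of $O$. Their total area exceeds that of $O$, which is impossible.

So two distinct series of this kind have the same image under $\pi$. Take their difference and divide it by the appropriate power of $z$. ∎

We use two published results. A *continuum* is a non-empty compact connected set, and an *arc* is a homeomorphic image of $[0,1]$.

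- (Hopf [10].) If a plane continuum contains two points with difference $w$, then it contains two points with difference $w/k$, for each positive integer $k$.
- (Hata [9].) If the attractor of finitely many contractions is connected, then it is locally connected, and hence arcwise connected.

Hopf's theorem is used in the same way for self-similar sets in [6, Section 2].

**Lemma 10.** *The set $A$ is arcwise connected. For every non-zero linear functional $\ell$ on $\mathbb R^2$, it contains an arc along which $\ell$ is not weakly monotone.*

*Proof.* Lemma 9 gives $k\mathbf e\in MA-MA$ for some integer $k\ge1$. Starting from a large closed ball $A_0$ in the contracting norm, put $A_{j+1}=\bigcup_{i=0}^m(i\mathbf e+MA_j)$. These sets decrease to $A$. If $A_j$ is a continuum, Hopf's theorem shows that $MA_j$ meets $\mathbf e+MA_j$, so $A_{j+1}$ is a continuum. Hence $A$ is connected, and Hata's theorem applies.

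For $\rho\in\{\delta,\lambda\}$, let $\ell_\rho$ be the functional with $\ell_\rho(\pi(f))=f(\rho)$. Suppose that $\ell$ is monotone along every arc of $A$. Since $MA\subset A$, the same is true of $\ell M^j$. After normalisation these functionals converge to a non-zero multiple of $\ell_\delta$ or $\ell_\lambda$. We may therefore assume that $\ell=\ell_\rho$.

Any arc of $A$ whose endpoints have the same $\ell$-level now stays at that level. In particular, $A$ contains the segment between any two of its points at the same level.

Let $a=\pi(1)$ and $b=\pi(1-g_\rho)$. Both have level $1$, and $a\ne b$ because $g_\rho[\delta,\lambda]<0$. Take a large $n$ with $d_n<m$. The points $a$ and $a+M^n\mathbf e$ lie in one translate $A_a\subset A$ of $M^nA$. The points $b$ and $b+M^n\mathbf e$ lie in another, $A_b$. For large $n$ these translates are disjoint.

The segment $I$ from $a+M^n\mathbf e$ to $b+M^n\mathbf e$ lies in $A$, at level $1+\rho^n$. So $A_a\cup I\cup A_b$ contains an arc from $a$ to $b$. This arc stays at level $1$ and therefore avoids $I$. It then connects the disjoint compact sets $A_a$ and $A_b$ inside their union, a contradiction. ∎

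### 3.2 Interior points of the difference set

The crossing argument below is related to the traps of Calegari, Koch and Walker [4]. Kewarth [12] proves an analogue of part (a) for connected self-similar sets with a non-real ratio.

**Proposition 11.** *(a) The origin lies in $\operatorname{int}C$.*

*(b) For $\rho\in\{\delta,\lambda\}$ we have $[0,1/\rho]\subset\ell_\rho(\operatorname{int}C)$.*

*Proof.* An *$\ell$-cap* is an arc $\Gamma\subset A$ whose endpoints have the same $\ell$-level and whose other points have higher levels. Its *base* is the segment joining its endpoints.

(a) Let $w\neq0$ be parallel to the base of a cap $\Gamma$ and shorter than it. The arcs $\Gamma$ and $\Gamma+w$ lie in one half-plane, and their endpoints alternate along its boundary. They must meet, so $w\in C$.

Suppose that $w_k\to0$ and $w_k\notin C$. Choose unit functionals $\ell_k$ vanishing on $w_k$, and pass to a subsequence with $\ell_k\to\ell$. By Lemma 10, after changing the signs of all the functionals if necessary, there are an arc $\gamma\colon[0,1]\to A$, a point $t_0$ and a level $c$ with
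$$\ell(\gamma(t_0))>c>\max\{\ell(\gamma(0)),\ell(\gamma(1))\}.$$
For large $k$, the component of $\{\ell_k\circ\gamma>c\}$ containing $t_0$ determines an $\ell_k$-cap. This component contains a fixed neighbourhood of $t_0$. Since $\gamma$ is injective, the lengths of the bases are bounded away from zero. Hence $w_k\in C$ for large $k$, a contradiction.

(b) Let $\ell=\ell_\rho$. Its values on $A$ fill $[0,H]$, where $H=m/(1-\rho)>1/\rho$. Fix $\eta>0$ with $1/\rho+2\eta<H$. Lemma 10 and the central symmetry of $A$ give an $\ell$-cap. Applying a high power of $M$, we obtain an $\ell$-cap $\Gamma$ on which $0\le\ell\le\eta$. Together with its base it bounds an open Jordan domain $J$, which lies strictly above the level of the base and below level $\eta$.

Fix $o\in J$ and $r\in[0,1/\rho]$. On a path in $A$ from level $0$ to level $H$, let $b$ be the last point at level $r+\ell(o)$. Let $\Theta$ be the part of the path from $b$ onwards.

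For any $o'\in J$, the path $\Theta-b+o'$ starts at $o'$, never falls below level $\ell(o')$, and ends above level $\eta$. It leaves $J$ without touching the base, so it meets $\Gamma$. Thus $b-o'\in C$. The open set $b-J$ therefore lies in $C$, and its point $b-o$ has level $r$. ∎

## 4. Representation of preferences with the weak one-switch property

The following theorem is the main result.

**Theorem 12.** *Let $D$ have the weak one-switch property, and let its rates satisfy $\delta\lambda>1/(m+1)$. Then $D$ is an exponential polynomial. It is classical if at least one of the following holds:*

*(i) $m\ge24$;*

*(ii) $\delta\lambda>(m+1)^{-1/3}$;*

*(iii) there is no permanent tie.*

*For every $m$ and every $c<1/(m+1)$, there is a one-switch discount function with $\delta\lambda>c$ and no permanent tie that is not an exponential polynomial.*

The last assertion follows from Proposition 3(b) and (2). For the others we first obtain a recurrence of some finite order, and then reduce the order to two. Throughout Sections 4.1 and 4.2, $D$ has the weak one-switch property and $\delta\lambda>1/(m+1)$. By Proposition 6, $\delta<1$.

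### 4.1 A linear recurrence

By Proposition 11(a), there is $G_0\geq 1$ such that $M^GC\subset\operatorname{int}C$ for all $G\ge G_0$.

**Lemma 13.** *If $f\in\mathcal F$ has $\pi(f)=0$ and infinitely many runs of $G\ge G_0$ zero coefficients, then $f$ is stable. Consequently, $D$ is an exponential polynomial.*

*Proof.* For infinitely many $n$ we can write $f=f_{<n}+z^{n+G}h$ with $h\in\mathcal F$. For small $|s|$ there is $h_s\in\mathcal F$ with $\pi(h_s)=M^G\pi(h)+(0,s)$. Then $\pi(f_{<n}+z^nh_s)=(0,\lambda^ns)$, so $f$ is stable.

Lemmas 9 and 8(b) now give $f\in\mathcal F$ with $f(0)\ne0$ and $f(S)D=0$. Factor $f=QF$, where $Q$ is a polynomial and $F$ has no zero in $|z|\le\delta$. Applying $(1/F)(S)$ gives $Q(S)D=0$, and $Q(0)\ne0$. ∎

### 4.2 The order of the recurrence

We treat condition (ii) first, using the standard device of splitting the dates into residue classes.

**Lemma 14.** *If $\delta\lambda>(m+1)^{-1/3}$, then $D$ is classical.*

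*Proof.* For $i=0,1,2$ let $\mathcal F_i=\{z^ih(z^3):h\in\mathcal F\}$. We have
$$\pi\big(h(z^3)\big)=\big(h(\delta^3),\ (\delta^2+\delta\lambda+\lambda^2)\,h[\delta^3,\lambda^3]\big).$$
Proposition 11(a), applied to $(\delta^3,\lambda^3)$, therefore gives an open disc $B$ about the origin contained in all three sets $\pi(\mathcal F_i)$.

Let $f\in\mathcal F_i$ and $h\in\mathcal F_j$, with $i\ne j$ and $\pi(f)=\pi(h)$. Then $f-h$ is stable, because we may add $z^{3n}$ times any member of the third class. Hence $\Delta_f=\Delta_h$. So there is a well-defined map $\psi$ on $B$ with
$$\Delta_f=\psi(\pi(f))\quad\text{whenever } f\in\mathcal F_0\cup\mathcal F_1\cup\mathcal F_2\text{ and }\pi(f)\in B .$$
It is odd, and by compactness it is continuous in each coordinate $\sigma$.

Let $y,y',y+y'\in B$. Apply Lemma 8(a) to a sum of three series, one from each class. For small $s\notin Z$ we get
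$$\tau s\,\big[\psi(y)+\psi(y')-\psi\big(y+y'-(0,s)\big)\big]\ge0 .$$
Letting $s\to0$ from both sides shows that $\psi$ is additive on $B$. It is thus the restriction of a linear map.

For large $n$, each of $z^n,z^{n+1},z^{n+2}$ lies in one of the classes and has its image in $B$. Hence $S^nq(S)D=\psi(\pi(z^nq))=0$. By Lemma 13, $q(S)D=0$. ∎

For conditions (i) and (iii) we argue by contradiction, and the following preparation serves for both. Suppose that the exponential polynomial $V=q(S)D$ is not zero. Among its bases of largest modulus, let $\mu=\mu_1,\dots,\mu_k$ be those whose polynomials have the largest degree $d$. Let $c_1,\dots,c_k$ be the leading coefficients. For $F$ analytic in the unit disc,
$$F(S)V(t)=t^d\sum_{i=1}^kc_iF(\mu_i)\mu_i^t+o(t^d|\mu|^t).$$
Put $\|W\|_*=\limsup|W(t)|/(t^d|\mu|^t)$. Dividing by $t^d\mu^t$ and taking Cesàro means gives $|c_1F(\mu)|\le\|F(S)V\|_*$. In particular $\|V\|_*>0$, so
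$$0<|\mu|\le\operatorname{gr}V\le\lambda .$$

Let $\chi(f)=f[\delta,\lambda,\mu]$. If $f$ has bounded coefficients and $\pi(f)=0$, then $\chi(f)=(f/q)(\mu)$ and $\Delta_f=(f/q)(S)V$. Bounding $f/q$ on a circle of radius between $\delta$ and $1$, we obtain a constant $K_0$ with
$$|c_1\chi(f)|\le\|\Delta_f\|_*\le K_0\sup_n|f_n|\qquad\text{whenever }\pi(f)=0.\tag{3}$$
By Lemma 8(b), **every stable series is therefore divisible by $q(z)(z-\mu)$.**

The next proof uses a rounding scheme of the type introduced by Güntürk [8] for simultaneous expansions.

**Lemma 15.** *If $m\ge24$, then $D$ is classical.*

*Proof.* Suppose not, and take $\mu$ as above. Lemmas 9 and 13 give a stable series with non-zero constant term. It vanishes at $\delta,\lambda,\mu$, counted with multiplicity. Apply Jensen's formula on $|z|^2=2/3$, and bound the geometric mean of the modulus by its quadratic mean. This gives
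$$\frac1{\delta\lambda^2}\le\frac1{\delta\lambda|\mu|}\le K:=\Big(\frac{27}8(1+2m^2)\Big)^{1/2}<\frac{8m}3 .$$
Put $x=1/\delta$ and $y=1/\lambda$, so that $1\le x\le y$ and $xy^2\le K$. In logarithmic coordinates this region is a triangle, and $(1+x)(1+y)$ is convex. With $\theta=m/24\ge1$ we have $K<64\theta$. Evaluating at the vertices gives
$$(1+x)(1+y)<\max\{2+16\theta^{1/2},\ (1+4\theta^{1/3})^2\}\le1+24\theta=m+1.\tag{4}$$

Let $\bar q=(1-xz)(1-yz)$. We construct $w(z)=\sum w_nz^n$, with $w_0=1$, so that $f=\bar qw$ has integer coefficients. This requirement determines each $w_n$ modulo $1$ from its predecessors. We may therefore choose $|w_n|\le1$ with $\operatorname{Re}(w_n\mu^n)\ge0$. By (4), $f\in\mathcal F$. Also $\pi(f)=0$, while $\chi(f)=xy\,w(\mu)\ne0$.

It remains to see that $f$ is stable. Given $n$ and $s$, keep $w_0,\dots,w_{n-1}$. Choose new later coefficients in $[0,1]$, giving a series $\hat w$ for which $\bar q\hat w+sz^n(z-\delta)$ has integer coefficients. For small $|s|$, this last series lies in $\mathcal F$ by (4). It agrees with $f$ below degree $n$, and its image under $\pi$ is $(0,\lambda^ns)$. So $f$ is stable, which contradicts $\chi(f)\neq0$. ∎

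For small $m$ there is too little room for rounding. Instead we add up many near-ties. The second step below extends the observation of Drobot [5] that the values of height-$m$ polynomials at a real number greater than one are dense once they accumulate at zero.

**Lemma 16.** *If there is no permanent tie, then $D$ is classical.*

*Proof.* Suppose not, and take $\mu$ as above. Let $\Pi(f)=(\pi(f),\chi(f))\in\mathbb R^2\times\mathbb C$. Then
$$\Pi(zf)=N\Pi(f),\qquad\text{where } N(y,\zeta)=(My,\;y_2+\mu\zeta).$$
The real-linear map $N$ is invertible, and $N^n\to0$. Define
$$Y=\{N^{-n}\Pi(p):n\ge1,\ p\in\mathcal P,\ \deg p<n\}.$$

*Step 1. The set of $(y,\zeta)\in\overline Y$ with $y\in\operatorname{int}C$ is bounded.*

Since $\operatorname{int}C$ is open, it suffices to treat $(y,\zeta)=N^{-n}\Pi(p)\in Y$. For small $|s|$ choose $h_s\in\mathcal F$ with $\pi(h_s)=-y+(0,s)$. Then $\pi(p+z^nh_s)=(0,\lambda^ns)$.

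Apply Lemma 8(a), and let $s\to0$ from each side along suitable sequences. We obtain $h_+,h_-\in\mathcal F$ with $\pi(h_\pm)=-y$, such that the series $f_\pm=p+z^nh_\pm$ satisfy $\Delta_{f_-}\le0\le\Delta_{f_+}$. Thus
$$0\le\Delta_{f_+}\le S^n\Delta_{h_+-h_-}.$$
We have $\Pi(f_+)=\big(0,\mu^n(\zeta+\chi(h_+))\big)$. By (3),
$$|c_1|\,|\mu|^n\,|\zeta+\chi(h_+)|\le\|\Delta_{f_+}\|_*\le|\mu|^n\|\Delta_{h_+-h_-}\|_*\le2mK_0|\mu|^n .$$
Since $\chi$ is bounded on $\mathcal F$, this bounds $\zeta$.

*Step 2. The set $\Lambda=\bigcap_{j\ge0}N^{-j}\overline Y$ is a non-zero $N$-invariant real subspace, and $\overline Y+\Lambda\subset\overline Y$.*

We have $Y=-Y$ and $N^{-1}Y\subset Y$. So $\Lambda$ is closed and symmetric, and $N\Lambda=\Lambda$. If $\deg p<n$ and $\deg\hat p<k$, then
$$N^{-n}\Pi(p)+N^{-n-k}\Pi(\hat p)=N^{-n-k}\Pi(\hat p+z^kp)\in Y .$$
Taking closures gives $\overline Y+\Lambda\subset\overline Y$. Applying $N^{-j}$ for every $j$ then gives $\Lambda+\Lambda\subset\Lambda$.

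Thus $\Lambda$ is a closed subgroup. Its identity component $\Lambda_0$ is an $N$-invariant subspace and is open in $\Lambda$. For $v\in\Lambda$ we have $N^jv\to0$, so $N^jv\in\Lambda_0$ for large $j$. Hence $\Lambda=\Lambda_0$.

To see that $\Lambda\ne0$, take $f$ from Lemma 9 with $G\ge G_0$. It is stable, so $\Pi(f)=0$. Write $f=p+z^{n+G}h$ with $p\neq0$ and $\deg p<n$. Then
$$u_G:=N^{-n}\Pi(p)=-N^G\Pi(h),$$
which tends to zero as $G\to\infty$. If $u_G=0$, then $p$ is stable by Lemma 13, and so it is a permanent tie. Hence $u_G\ne0$.

Let $j_G$ be the least $j\geq 0$ with $\|N^{-j}u_G\|\ge1$. Then $j_G\to\infty$, and the vectors $N^{-j_G}u_G$ are bounded. Any limit point of them is a non-zero element of $\Lambda$.

*Step 3. The contradiction.*

By Step 1 and Proposition 11(a), $\Lambda$ contains no line in $\{0\}\times\mathbb C$. It therefore projects injectively onto a non-zero $M$-invariant subspace of $\mathbb R^2$. So $\Lambda$ contains an eigenvector $v$ of $N$ with non-zero planar part and eigenvalue $\rho'\in\{\delta,\lambda\}$. Write $q=(z-\rho)(z-\rho')$. The planar part of $v$ spans the kernel of $\ell_\rho$, both when $\lambda<\delta$ and when $\lambda=\delta$.

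Let $g=g_\rho$. By Step 2, the line $N^{-n}\Pi(g_{<n})+\mathbb Rv$ lies in $\overline Y$. It projects onto the line on which $\ell_\rho$ equals $\rho^{-n}g_{<n}(\rho)$. By Lemma 7 and Proposition 11(b), this projection meets $\operatorname{int}C$. Step 1 now gives real numbers $s_n$ for which $N^{-n}\Pi(g_{<n})+s_nv$ is bounded.

Applying $N^n$ and letting $n\to\infty$, we find that $\Pi(g)\in\mathbb Rv$. Hence $\Pi((z-\rho')g)=0$, which means that $(z-\rho)(z-\mu)$ divides $g$. Since $|\mu|\le\lambda\le\rho$, this contradicts Lemma 7. ∎

Lemmas 13–16 complete the proof of Theorem 12.

### 4.3 Two consequences

Combining Theorem 12 with Proposition 3(a) recovers both the characterisation and the equivalence of [2], without divisible outcomes or mixtures.

**Corollary 17.** *Suppose that $\delta\lambda>1/(m+1)$ and that one of (i)–(iii) in Theorem 12 holds. Then the following are equivalent:*

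- *$D$ has the weak one-switch property;*
- *$D$ has the one-switch property;*
- *$D$ is a sum of two exponentials or is linear times exponential.*

The linear times exponential family displays both regimes.

**Corollary 18.** *Let $m=1$, and let $D_0(t)=(1+ct)\delta^t$ be a discount function with $c>0$. Fix $t_0\ge1$, and let $D$ be a discount function that differs from $D_0$ at $t_0$ and nowhere else.*

*(a) If $\delta\le0.668$ and $|D(t_0)-D_0(t_0)|$ is small enough, then $D$ has the one-switch property.*

*(b) If $\delta>1/\sqrt2\approx0.7071$, then $D$ does not have the weak one-switch property.*

*Proof.* Shmerkin and Solomyak [14, Theorem 2.5] prove that the smallest positive double zero of a series $1+\sum_{n\geq1} a_nz^n$ with $a_n\in\{-1,0,1\}$ lies in $(0.6684755,\,0.6684757)$. Part (a) therefore follows from Proposition 4.

In (b), both rates of $D$ equal $\delta$. If $D$ had the weak one-switch property, Theorem 12 would make $D-D_0$ an exponential polynomial. This is impossible for a sequence with exactly one non-zero term. ∎

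## 5. Discussion

With indivisible outcomes, the force of the one-switch property depends on how long departures from exponential discounting persist. Patience alone is not enough. In (2), taking $a$ and $\delta$ close to one makes every one-period discount factor as close to one as we like, yet the function is one-switch and not classical. The threshold $\delta\lambda=1/(m+1)$ has a simple reading. Each additional date multiplies the number of schedules by $m+1$, and multiplies by $\delta\lambda$ the area within which the later dates can move the pair of present values.

Theorem 12 leaves one case above the threshold unresolved. If $m\le23$, $\delta\lambda\le(m+1)^{-1/3}$ and there is a permanent tie, we have shown only that $D$ is an exponential polynomial. We know of no non-classical example there. Excluding one appears to require a two-dimensional counterpart of the theorem of Akiyama and Komornik [1] and Feng [7] on values of polynomials with bounded integer coefficients.

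At and below the threshold we do not have a full classification. The constant $1/(m+1)$ is the best bound on the product $\delta\lambda$, but individual pairs of rates with a smaller product may still force the classical forms. For linear times exponential discounting and a single prize, Corollary 18 confines the transition to $0.668<\delta\le1/\sqrt2$. Proposition 4 also applies inside the gaps of the set of double zeros that are found in [14].
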